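\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Kr}{\mathcal K_r}
\newcommand{\eps}{\varepsilon}
\title{Can One Extra Column Match the Best Low-Rank Metric Update?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much rank must be conceded to match the best low-rank metric update in polynomial time? For LogDet metric learning from logistic triplets, with bounded features and any fixed supervision weight, the answer is one column. A deterministic algorithm returns an update of rank at most $r+1$ whose objective exceeds the global optimum at rank $r$ by at most $\eps$. Its running time is polynomial in the dimension, the rank, the number of triplets and $\log(1/\eps)$. Without the extra column the task is NP-hard at every positive weight. Earlier guarantees multiply the rank by a condition number or add about $\sqrt{2m}$ columns for $m$ measurements. The result follows from a stronger one at the prescribed rank, where the error can be made any fixed fraction of the value of a single column. No eigengap is assumed. The theorem covers smooth, strongly convex spectral regularizers and convex losses whose Hessians are dominated by an operator of bounded trace. This includes ridge-regularized empirical risk minimization over rectangular matrices. The corresponding statement for sparse vectors is false unless $\mathrm P=\mathrm{NP}$.
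\end{abstract}

\section{Introduction}
The width of the factor in a metric $I+UU^\top$ determines what the metric costs to store and apply. \citet{hu2026} asks when a fitted update is the best one of its width. For a LogDet objective with convex supervision, that paper certifies a second-order stationary point whenever an eigengap at the rank cutoff dominates the curvature of supervision. Without such a gap, the point may be suboptimal, and the certificate may be positive even at the optimum. We ask what can be computed on every instance.

Giving a local solver a spare column is not enough. Extend Hu's two-dimensional example by minimizing $\langle C,W\rangle-\log\det(I+W)+W_{12}^2+W_{13}^2$ with $C=\operatorname{diag}(1/4,1/2,1/2)$. The matrix $\operatorname{diag}(0,1,1)$ is a strict local minimum among positive semidefinite matrices of rank at most two. The rank-one matrix $\operatorname{diag}(3,0,0)$ is better by $1/4$. Convex relaxation has a different weakness, since its bound can be loose by the value of many columns.

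Nevertheless, one spare column suffices for a polynomial-time algorithm. Our main result works at the prescribed rank and makes the error an arbitrarily small fraction of the value of one column. The cost of this precision depends on the trace of a bound on the supervision Hessian. For an average of smooth losses on bounded features, that trace does not grow with the dimension, the rank or the sample size.

The proof starts from Hu's exchange of an occupied and an omitted direction. Different exchanges are orthogonal, so the trace bounds all violations of spectral order together. Occupied and omitted modes can therefore interleave only on a short part of the spectrum. Rotations within that part are almost free. We use them to move every direction of appreciable curvature into a subspace small enough to search. On the remaining directions, the convex relaxation can be rounded at negligible cost.

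\section{Related Work}

\paragraph{Optimality under an eigengap.}
The model, the tangent bound and the single-exchange formula~\eqref{eq:dir} are from \citet{hu2026}, who also gives a globally convergent iteration under uniform spectral separation. \citet{tang2026} use spectral gaps to prove exactness of semidefinite relaxations for quadratic programs on Grassmannians and related manifolds. Our theorem allows eigenvalues of any multiplicity at the cutoff.

\paragraph{Multiplying the rank.}
For an objective with restricted condition number $\kappa$, thresholding methods compete with the best rank-$r$ matrix using rank $O(\kappa r)$, in some versions with an additional logarithmic term \citep{liu2020,axiotis2022}. If the unrestricted minimizer of a strongly convex objective has rank $r$, widths $p\ge r$ with $p>(\kappa-1)^2r/4$ admit no spurious second-order point \citep{zhang2022}. These results need no trace bound and concern practical methods. Outside the well-conditioned landscape regime, their excess rank grows in proportion to $r$.

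\paragraph{Adding columns.}
The extreme-point arguments of \citet{barvinok1995} and \citet{pataki1998} lead to additive bounds in terms of the number $m$ of measurements. \citet{tantipongpipat2019} obtain such a bound for projections. \citet{li2023} obtain rank $r+\lfloor\sqrt{2m+9/4}-3/2\rfloor$ for general spectral constraints, including LogDet kernel learning. These are the closest earlier guarantees. Under a trace bound we replace their excess by one, for every $m$. \citet{ban2019} use regularization to remove the rank from the exponent in weighted low-rank approximation, with error relative to the whole objective.

\paragraph{Tools used in the proof.}
Our relaxation is the matrix perspective of \citet{bertsimas2023}. The rounding follows the iterative scheme of \citet{beck1981}, whose semidefinite counterpart appears in \citet{tantipongpipat2019}. The small invariant subspace comes from the proof of the Weyl--von Neumann theorem \citep[Ch.~X]{kato1995}. \citet{bravyi2017} discretize a spectrum and rotate within its levels to isolate a few active modes in quantum impurity problems. We use the same idea for a matrix that depends on the unknown optimum.

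\section{A Guarantee Finer Than One Column}
Let $\Kr=\{W\in\mathbb S^d:W\succeq0,\ \rank W\le r\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We consider
\begin{equation}
 J(W)=\tr\phi(W)+f(W),\qquad J_r^\star=\min_{W\in\Kr}J(W),\label{eq:model}
\end{equation}
where $\phi$ and $f$ are twice continuously differentiable on $[0,\infty)$ and $\mathbb S^d$, and
\begin{equation}
 \phi(0)=\phi'(0)=0,\qquad 0<\mu\le\phi''\le1,\qquad
 0\preceq\nabla^2f\preceq H,\qquad \tr H\le T.\label{eq:assume}
\end{equation}
Here $H$ is a given positive semidefinite operator on $\mathbb S^d$. The linear part of $f$ is unrestricted, and we put $g=\|\nabla f(0)\|_F$. On the PSD cone, $J$ is $\mu$-strongly convex and its gradient is $(1+T)$-Lipschitz. For $1\le r<d$, define the \emph{value of a column} by
\[
 \pi_r=\min\{J_{r-1}^\star-J_r^\star,\ J_r^\star-J_{r+1}^\star\}.
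\]
An operation is an arithmetic step, a symmetric eigendecomposition, or an evaluation of $f$, $\nabla f$, $\phi$ or $\phi'$.

\begin{theorem}[A fraction of one column]\label{thm:main}
Assume~\eqref{eq:assume}, and let $1\le r<d$ and $0<\delta,\eps\le1$. A deterministic algorithm finds $W\in\Kr$ with
\[
 J(W)\le J_r^\star+\delta\pi_r+\eps
\]
in $2^{M^{O(1)}}\big(d+\log\frac{1+g}{\eps}\big)^{O(1)}$ operations, where $M=\lceil320(1+T)/(\mu^2\delta)\rceil$. The exponents are absolute constants.
\end{theorem}

At budget $r+1$ the theorem gives
\begin{equation}
 \rank W\le r+1,\qquad J(W)\le J_r^\star-(1-\delta)(J_r^\star-J_{r+1}^\star)+\eps.\label{eq:plusone}
\end{equation}
For $r+1=d$ this follows from convex optimization. Running through the budgets also solves rank minimization to within one: any attainable target value is reached, up to $\eps$, with at most one column more than necessary. Finally, the output can be compared with the candidate of any other solver. Either it improves that candidate at the same rank, or it certifies the candidate to within $\delta\pi_r+\eps$.

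\paragraph{Logistic triplets.}
Let $u_i,v_i$ be the positive and negative pair differences of $m$ triplets, and set $A_i=u_iu_i^\top-v_iv_i^\top$. The objective of \citet{hu2026} is
\begin{equation}
 J(W)=\langle C,W\rangle-\log\det(I+W)+h(W),\quad
 h(W)=\frac\eta m\sum_{i=1}^m\log\big(1+e^{1+\langle A_i,I+W\rangle}\big).\label{eq:logistic}
\end{equation}

\begin{corollary}[One extra column]\label{cor:metric}
Fix $\eta>0$ and $0<c\le1$. For $C\succeq cI$ and feature vectors in the unit ball, an update $W\in\mathcal K_{r+1}$ with $J(W)\le J_r^\star+\eps$ in~\eqref{eq:logistic} can be computed in time polynomial in the input length and $\log(1/\eps)$. The rank $r$ is part of the input, and the degree of the polynomial does not depend on $\eta$ or $c$.
\end{corollary}

Appendix~\ref{app:metric} verifies~\eqref{eq:assume} with $T=8\eta$. A fixed additive tolerance could not give this conclusion. For $C=I$ the gains $J_{r-1}^\star-J_r^\star$ sum to at most $6\eta$, so most of them are small when $d$ is large.

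\paragraph{Rectangular matrices.}
Theorem~\ref{thm:main} also applies to $\frac12\|Z\|_F^2+f(Z)$ over rectangular $Z$ of bounded rank, with $\mu=1$ and $T$ doubled. Minimize $\frac12\|W\|_F^2+f(2W^{12})$, where $W^{12}$ is the off-diagonal block of $W\succeq0$. Reversing the sign of that block gives another PSD matrix $W'$. Hence $Z=2W^{12}$ satisfies $\|W\|_F^2-\|Z\|_F^2=\langle W,W'\rangle\ge0$ and $\rank Z\le\rank W$. Conversely, if $Z$ has singular triples $(\sigma_i,a_i,b_i)$, both relations are equalities for $W=\frac12\sum_i\sigma_i(a_i;b_i)(a_i;b_i)^\top$. The optimal values thus agree at every rank. For example,~\eqref{eq:plusone} holds in polynomial time for
\[
 \frac\lambda2\|Z\|_F^2+\frac1m\sum_{i=1}^m\ell_i(\langle X_i,Z\rangle),
 \qquad 0\le\ell_i''\le1,\quad \|X_i\|_F\le1,
\]
at every fixed $\lambda>0$.

\section{How Far Is an Optimum from Spectral Order?}\label{sec:order}
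Fix a minimizer $V$ of $J$ on $\Kr$. Let $s$ be its $r$th largest eigenvalue, $P$ the projection onto its range, and $P^\perp=I-P$. Put
\[
 Y_*=-\nabla f(V),\qquad G=\nabla J(V)=\phi'(V)-Y_*.
\]
Let $t$ be the inverse of $\phi'$, extended by zero to negative arguments. It is nondecreasing and $\mu^{-1}$-Lipschitz.

Stationarity of a factor of $V$ gives $GV=0$. Thus $V$ and $Y_*$ have a common orthonormal eigenbasis $v_i$, with respective eigenvalues $x_i$ and $y_i$. A mode is \emph{occupied} if $x_i>0$, in which case $x_i=t(y_i)$. Otherwise it is \emph{omitted}. Let $\bar y$ be the positive part of the largest omitted $y_i$. Then $G=-Y_*P^\perp\succeq-\bar yP^\perp$.

\begin{proposition}[All exchanges at once]\label{prop:exchange}
The minimizer satisfies
\begin{gather}
 \bar y\le(1+T)s,\qquad
 \sum_{i\ \mathrm{occupied}}\ \sum_{j\ \mathrm{omitted}}[y_j-y_i]_+\le T\bar y/\mu,\label{eq:sum}\\
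 J_r^\star-J_{r+1}^\star\ge\frac{\bar y^2}{2(1+T)},\qquad
 J_{r-1}^\star-J_r^\star\ge\frac{\mu^2s^2}{8(1+T)}.\label{eq:price}
\end{gather}
\end{proposition}

\begin{proof}
Adding mass $\bar y/(1+T)$ along the top omitted mode lowers $J$ by at least $\bar y^2/(2+2T)$. This proves the first bound in~\eqref{eq:price}. If $s=0$, that step is feasible at rank $r$, so $\bar y=0$ and all claims hold. Assume $s>0$.

Rotate an occupied $v_i$ by an angle $\theta$ toward an omitted $v_j$. The spectral term is constant. With $E_{ij}=(v_iv_j^\top+v_jv_i^\top)/\sqrt2$, the coefficient of $\theta^2$ in $J$ is
\begin{equation}
 x_i(y_i-y_j)+x_i^2\nabla^2f(V)[E_{ij},E_{ij}].\label{eq:dir}
\end{equation}
It is nonnegative, so $y_j-y_i\le x_iH[E_{ij},E_{ij}]$. Taking $x_i=s$ gives $\bar y\le\phi'(s)+Ts\le(1+T)s$. If $y_j>y_i$, then $x_i=t(y_i)\le\bar y/\mu$. The $E_{ij}$ are orthonormal, so summation proves~\eqref{eq:sum}.

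Let $V'$ be a minimizer on $\mathcal K_{r-1}$, with corresponding $P'$ and $\bar y'$. Since $sV\preceq V^2$, we have $s\tr(P'^\perp V)\le\|P'^\perp V\|_F^2\le\|V-V'\|_F^2$. Strong convexity at $V'$ gives
\[
 0\ge J(V)-J(V')\ge(\mu/2-\bar y'/s)\|V-V'\|_F^2.
\]
As $V\ne V'$, this forces $\bar y'\ge\mu s/2$. Adding a column to $V'$ proves the remaining bound.
\end{proof}

\paragraph{The convex relaxation.}
For $X\succeq0$ with eigenvalues $\lambda_i$ and an integer $p\ge0$, set
\[
 \Phi_p(X)=\min\Big\{\sum_i\theta_i\phi(\lambda_i/\theta_i):0\le\theta_i\le1,\ \sum_i\theta_i\le p\Big\}.
\]
A term with $\theta_i=0$ is zero if $\lambda_i=0$ and infinite otherwise. This is a symmetric convex function of the eigenvalues, hence a convex function of $X$ \citep{davis1957}. It is at least $\tr\phi(X)$, with equality on $\mathcal K_p$.

Suppose $\rank X>p\ge1$. The derivative of the $i$th term in $\theta_i$ is $\phi(z)-z\phi'(z)$ at $z=\lambda_i/\theta_i$, and this decreases in $z$. The minimum is therefore attained at $\theta_i=\min\{1,\lambda_i/\sigma\}$, with $\sigma$ chosen to make $\sum_i\theta_i=p$. In particular $\sigma\le\tr X/p$. If $X_+$ keeps the eigenvalues that are at least $\sigma$, then
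\begin{equation}
 X=X_++\sigma\Theta,\qquad 0\preceq\Theta\preceq I,\qquad \tr\Theta=p-\rank X_+.\label{eq:fractional}
\end{equation}
Replacing $\Theta$ by any projection of the same trace supported on $\ran\Theta$ gives a matrix $W\in\mathcal K_p$ with $\tr\phi(W)=\Phi_p(X)$. Moreover $X$ is an average of such matrices, because $\Theta$ is an average of such projections. Write $R=\Phi_r+f$, so that $\min_{X\succeq0}R(X)\le J_r^\star$.

\begin{proposition}[What the relaxation reveals]\label{prop:relax}
For every $X\succeq0$,
\begin{align}
 R(X)-J_r^\star&\ge-T\bar y^2/\mu^2,\label{eq:gap}\\
 R(X)-J_r^\star&\ge\tfrac\mu4\|X-V\|_F^2-d\bar y^2/\mu.\label{eq:growth}
\end{align}
If $\bar y\le\mu s/4$, the last term of~\eqref{eq:growth} can be dropped.
\end{proposition}

\begin{proof}
Put $e(W)=\tr\phi(W)-\tr\phi(V)-\langle Y_*,W-V\rangle$. By convexity of $f$, $R(X)-J_r^\star$ is at least an average of $e(W)$ over matrices $W\in\Kr$ with mean $X$. The claimed lower bounds are convex in $X$, so it suffices to prove them for $e(W)$.

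Let $\beta(y)=\max_{x\ge0}\{xy-\phi(x)\}$, whose derivative is $t$. By the trace rearrangement inequality, $-e(W)$ is at most the sum of $\beta$ over the $r$ largest $y_i$ minus its sum over the occupied ones. This difference is Hu's tangent bound at $V$. It vanishes if $s=0$, since then $\bar y=0$. Otherwise pair each omitted mode $j$ among the $r$ largest with a distinct occupied mode $i$ outside them. Each pair contributes at most $(\bar y/\mu)[y_j-y_i]_+$, and~\eqref{eq:sum} gives~\eqref{eq:gap}.

Strong convexity gives $e(W)\ge\frac\mu2\|W-V\|_F^2-\bar y\tr(P^\perp W)$. The trace is at most $\sqrt d\,\|W-V\|_F$, which proves~\eqref{eq:growth}. If $s>0$, let $\Pi$ be a rank-$r$ projection with $W\Pi=W$. Equality of ranks gives $\|\Pi P^\perp\|_F=\|\Pi^\perp P\|_F\le\|\Pi^\perp V\|_F/s$. Hence
\[
 \tr(P^\perp W)\le\|P^\perp W\|_F\|\Pi P^\perp\|_F\le\|W-V\|_F^2/s,
\]
which proves the last claim.
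\end{proof}

The slack in the relaxation can exceed one column. Take $\phi(x)=x^2/2$, $f(W)=\|W-I\|_F^2/2$ and $r=d/2$. Then $J_p^\star=d/2-p/4$ and $R(I/3)=d/3$. Meeting the relaxed value requires at least $d/6$ extra columns, which is of order $\sqrt T$.

\section{When Is Rounding Almost Free?}\label{sec:round}
Write $H[Z,Z]=\sum_l\langle B_l,Z\rangle^2$ with symmetric $B_l$. We denote this sum by $\|Z\|_H^2$, also for nonsymmetric $Z$. The matrix $\Gamma=\sum_lB_l^2$ has trace at most $T$. Call a subspace \emph{$a$-flat} if $u^\top\Gamma u\le a$ for all its unit vectors. For unit $u,v$ we have $\|uv^\top\|_H^2\le u^\top\Gamma u$. A singular value decomposition therefore gives
\begin{equation}
 \|Z\|_H\le\sqrt a\,\|Z\|_*\label{eq:flat}
\end{equation}
whenever the column space or the row space of $Z$ is $a$-flat.

\begin{proposition}[Rounding on a flat subspace]\label{prop:round}
Let $X\succeq0$ be supported on an $a$-flat subspace $F$, with $\tr X\le Mp$. For any $D\in\mathbb S^d$, one can find in $d^{O(1)}$ operations a matrix $W\in\mathcal K_p$ supported on $F$ such that
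\[
 \tr\phi(W)=\Phi_p(X),\qquad f(D+W)\le f(D+X)+(T^2a)^{1/3}M^2.
\]
\end{proposition}

\begin{proof}
If $\rank X\le p$, take $W=X$. Otherwise use~\eqref{eq:fractional}, where $\sigma\le M$. We move $\Theta$ to a projection while preserving its trace. Suppose it has $k>0$ eigenvalues in $(0,1)$. Its trace is an integer, so $k\ge2$. The traceless symmetric matrices on the corresponding eigenspace form a space of dimension at least $k^2/2$. Let $Z$ minimize $\|Z\|_H$ in this space subject to $\|Z\|_F=1$. The trace bound and~\eqref{eq:flat} give
\[
 \|Z\|_H^2\le\min\{2T/k^2,\ ak\}\le\kappa:=(2Ta^2)^{1/3}.
\]
Put $u(\Theta)=\tr(\Theta-\Theta^2)$, which is at most $k/4$, and
\[
 \Psi(u)=\frac12\int_0^u\min\Big\{\kappa,\frac T{8v^2}\Big\}\,dv.
\]
Then $\Psi$ is concave, $\|Z\|_H^2\le2\Psi'(u(\Theta))$, and $0\le\Psi\le\sqrt{\kappa T/8}\le(T^2a)^{1/3}$.

The set of $\lambda$ with $0\preceq\Theta+\lambda Z\preceq I$ is a compact interval with zero in its interior. Choose a random endpoint $\lambda$ with mean zero. In expectation $u$ falls by $\mathbb E\lambda^2$, while $f(D+X_++\sigma\Theta)$ rises by at most $\sigma^2\Psi'(u)\,\mathbb E\lambda^2$. By concavity, one of the two endpoints does not increase
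\[
 f(D+X_++\sigma\Theta)+\sigma^2\Psi(u(\Theta)).
\]
Move to that endpoint. This reduces $k$, so at most $d$ moves produce a projection. The total increase in $f$ is at most $\sigma^2\sup\Psi$.
\end{proof}

Deleting at most $T/a$ eigenvectors of $\Gamma$ leaves an $a$-flat subspace. The difficulty is that $V$ couples the deleted directions to unknown vectors in $\mathbb R^d$. The next result resolves this coupling with a list whose length does not depend on $d$ or $r$.

\begin{theorem}[A bounded list of decompositions]\label{thm:list}
Let $M\ge\max\{32,4(1+T)/\mu\}$ be an integer. Given $X_0\succeq0$ with $R(X_0)\le\min R+1$, one can construct $2^{M^{O(1)}}$ pairs $(N,F)$ of mutually orthogonal subspaces in $2^{M^{O(1)}}d^{O(1)}$ operations. In each pair $\dim N\le r$ and $F$ is $4M^{-11}$-flat. If $1\le s\le2$, then for some pair there are $D\succeq0$ supported on $N$ and $X\succeq0$ supported on $F$ with
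\[
 \rank X\le r-\dim N,\qquad \|X\|_2\le M,\qquad J(D+X)\le J_r^\star+8/M.
\]
\end{theorem}

The gap bound~\eqref{eq:gap} confines $Y_*$ to an ellipsoid with few long axes, so an approximation $Y$ can be guessed. We divide its spectrum into short cells. A cell near only one kind of mode determines the corresponding block of $V$. In the other cells, we rotate a small, nearly invariant subspace of $V$ into a known position. The cost of this rotation is proportional to the total length of those cells, which~\eqref{eq:sum} makes small. Appendices~\ref{app:list} and~\ref{app:correct} give the construction and the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Strong convexity and $J(V)\le J(0)$ give $\|V\|_F\le2g/\mu$, and hence $\|G\|_F\le Mg$. Put
\[
 \rho=\frac{\eps}{M(1+g)},\qquad \tau_0=\frac{\rho}{dM^2}.
\]
Every PSD matrix within Frobenius distance $\rho$ of $V$ has objective at most $J_r^\star+\eps$. Compute $X_0\succeq0$ with $R(X_0)\le\min R+\tau_0^2$. The first candidate is a point of $\Kr$ nearest to $X_0$. If $s<\tau_0$ or $\bar y\le\mu s/4$, Propositions~\ref{prop:exchange} and~\ref{prop:relax} give
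\[
 \|X_0-V\|_F^2\le(4/\mu+dM^2/4)\tau_0^2\le\rho^2/4.
\]
The first candidate is then within $\rho$ of $V$, and the claim follows.

Further candidates come from the scales $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ up to $2g/\mu$. At scale $\tau$, replace $\phi(x)$ by $\phi(\tau x)/\tau^2$ and $f(W)$ by $f(\tau W)/\tau^2$. This preserves~\eqref{eq:assume}. Apply Theorem~\ref{thm:list} with $X_0/\tau$. For each pair $(N,F)$, put $p=r-\dim N$ and solve the convex program
\begin{equation}
 \min\big\{\tr\phi(D)+\Phi_p(X)+f(D+X):\ D\succeq0\text{ on }N,\ X\succeq0\text{ on }F,\ \tr X\le Mp\big\}\label{eq:branch}
\end{equation}
to accuracy $1/M$. Round $X$ by Proposition~\ref{prop:round}, add $D$, and undo the scaling. Since $4T^2\le M^2$, rounding costs at most $1/M$ in the scaled problem. The algorithm returns the best candidate.

Suppose now that $s\ge\tau_0$ and $\bar y>\mu s/4$. Some scale has $\tau\le s\le2\tau$. At that scale the matrices of Theorem~\ref{thm:list} are feasible in~\eqref{eq:branch}. One candidate therefore has error at most $10\tau^2/M\le10s^2/M$. By~\eqref{eq:price}, $\pi_r\ge\mu^2s^2/(32(1+T))$, so this error is at most $\delta\pi_r$.

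In the original units, the minimizers of all the convex programs have norm at most $2g/\mu$. The ellipsoid method solves each in a number of operations polynomial in $d$ and $\log(M(1+g)/\eps)$ \citep{gls1988}. The number of scales is $O(\log(dM(1+g)/\eps))$.
\end{proof}

\section{What the Guarantee Requires}
The extra column, the curvature bound and the freedom to rotate are each necessary.

\begin{theorem}[Three obstructions]\label{thm:hard}
Each of the following tasks is NP-hard.
\begin{enumerate}
\item For any fixed $\eta>0$, given an instance of~\eqref{eq:logistic} with $C=I$ and features in the unit ball, find $W\in\mathcal K_1$ with $J(W)\le J_1^\star+\eps$. Here $1/\eps$ is polynomial in the input length.
\item For the LogDet objective with $C=I$ and convex quadratic $h$ with polynomially bounded coefficients, find $W\in\mathcal K_3$ with $J(W)\le J_2^\star+1$.
\item For any fixed $T>0$, given $r$ and a convex quadratic $f$ on $\mathbb R^d$ with $\tr\nabla^2f\le T$, find $x$ with at most $r+c_0T$ nonzero entries such that $\frac12\|x\|^2+f(x)$ exceeds the best $r$-sparse value by at most $c_0T$. The constant $c_0>0$ is absolute.
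\end{enumerate}
\end{theorem}

Appendix~\ref{app:hard} gives the reductions. Assume $\mathrm P\ne\mathrm{NP}$. The first part shows that the excess rank in Corollary~\ref{cor:metric} is exactly one. The second rules out polynomial dependence on the curvature parameters. The third separates rank from sparsity. At a large fixed trace, a sparse model needs a number of extra coordinates proportional to $T$, whereas a low-rank model needs one extra column. Proposition~\ref{prop:round} shows where the two differ. A matrix with $k$ fractional eigenvalues can move in about $k^2/2$ directions, and the resulting curvatures $T/k^2$ are summable. A vector has only $k$ directions.

\section{Discussion}
An eigengap makes a low-rank update easy to certify. Without one, exact optimization is hard even under weak supervision. At any fixed total curvature, however, that hardness is confined to an arbitrarily small fraction of one column. The number of triplets, the rank budget and the multiplicity at the cutoff do not enlarge it.

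Theorem~\ref{thm:main} is a complexity result. Its list is far too long to enumerate in practice, and we have not optimized the exponents or run experiments. The correct growth of the running time in $T$ remains open. It would also be useful to know whether a local method with randomized restarts attains~\eqref{eq:plusone} with probability bounded below in terms of $T$ and $\mu$ alone.

\begin{thebibliography}{99}\small
\bibitem[Axiotis and Sviridenko(2022)]{axiotis2022} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In \emph{ICML}, 2022.
\bibitem[Ban et~al.(2019)]{ban2019} F.~Ban, D.~Woodruff, and Q.~Zhang. Regularized weighted low rank approximation. In \emph{NeurIPS}, 2019.
\bibitem[Barvinok(1995)]{barvinok1995} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13, 1995.
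\bibitem[Beck and Fiala(1981)]{beck1981} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.
\bibitem[Bertsimas et~al.(2023)]{bertsimas2023} D.~Bertsimas, R.~Cory-Wright, and J.~Pauphilet. A new perspective on low-rank optimization. \emph{Math. Program.}, 202, 2023.
\bibitem[Bravyi and Gosset(2017)]{bravyi2017} S.~Bravyi and D.~Gosset. Complexity of quantum impurity problems. \emph{Comm. Math. Phys.}, 356, 2017.
\bibitem[Davis(1957)]{davis1957} C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Arch. Math.}, 8, 1957.
\bibitem[Gr\"otschel et~al.(1988)]{gls1988} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hu(2026)]{hu2026} E.~Hu. When is a low-rank metric update globally optimal? arXiv:2611.41457, 2026.
\bibitem[Kato(1995)]{kato1995} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.
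\bibitem[Li and Xie(2023)]{li2023} Y.~Li and W.~Xie. On the partial convexification for low-rank spectral optimization: Rank bounds and algorithms. arXiv:2305.07638, 2023.
\bibitem[Liu and Barber(2020)]{liu2020} H.~Liu and R.~F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. \emph{Inf. Inference}, 9, 2020.
\bibitem[Motzkin and Straus(1965)]{motzkin1965} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.
\bibitem[Pataki(1998)]{pataki1998} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23, 1998.
\bibitem[Petrank(1994)]{petrank1994} E.~Petrank. The hardness of approximation: Gap location. \emph{Comput. Complexity}, 4, 1994.
\bibitem[Schaefer(1978)]{schaefer1978} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
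\bibitem[Tang et~al.(2026)]{tang2026} T.~Tang, Y.~Khoo, Z.~Lai, and L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748, 2026.
\bibitem[Tantipongpipat et~al.(2019)]{tantipongpipat2019} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala. Multi-criteria dimensionality reduction with applications to fairness. In \emph{NeurIPS}, 2019.
\bibitem[Zhang(2022)]{zhang2022} R.~Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
\end{thebibliography}

\appendix
\section{Proofs and extensions}

\subsection{Constructing the list}\label{app:list}
We work under the hypotheses of Theorem~\ref{thm:list}, with the notation of Section~\ref{sec:order}. Set
\[
 \alpha=M^{-11},\qquad n=M^{29},\qquad \omega=M^{-66},\qquad \xi=M^{-69}.
\]
The list consists of the outcomes of the following choices. None of them uses $V$.

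\paragraph{A gradient.}
Choose $Y$ from a Frobenius $\xi$-net of the ellipsoid
\[
 \mathcal E=\{-\nabla f(X_0)+H^{1/2}U:\ \|U\|_F\le M^2\}.
\]
Eigenvectors of $H$ with eigenvalue below $\xi^2/(4M^4)$ contribute at most $\xi/2$ to $H^{1/2}U$. There are at most $M^5/\xi^2$ others, and they contribute a vector of norm at most $M^3$. A grid on their span gives a net of size $2^{M^{O(1)}}$.

\paragraph{A labeling of its spectrum.}
Divide the real line into cells $[j\omega,(j+1)\omega)$. Label those with $j<0$ \emph{empty} and those with $j\omega\ge3(1+T)$ \emph{full}. At most $M/\omega$ cells remain. Choose for each of them one of the labels empty, full or \emph{mixed}.

Let $Q_j$ be the spectral projection of $Y$ for a mixed cell $j$, and let $Q$ be the sum of these projections. Let $N_0$ be spanned by the eigenvectors of $Y$ whose eigenvalues lie in full cells and exceed $\phi'(1/2)$.

\paragraph{A basis of a small subspace.}
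Let $E$ and $E'$ be spanned by the eigenvectors of $Q\Gamma Q$ with eigenvalues above $\alpha$ and above $\omega^2$, respectively. Then
\[
 E\subseteq E'\subseteq\ran Q,\qquad \dim E\le M^{12},\qquad \dim E'\le M/\omega^2.
\]
Their orthogonal complements in $\ran Q$ are $\alpha$-flat and $\omega^2$-flat. For each mixed cell, fix any $n$-dimensional subspace $C_j$ of $\ran Q_j\ominus Q_jE'$, or the whole of that space if its dimension is smaller. Put
\[
 S=\bigoplus_j\,(Q_jE'\oplus C_j).
\]
Its dimension is $M^{O(1)}$. Take a set of orthonormal bases of $S$ such that every orthonormal basis is carried to a member by an orthogonal map $O'$ of $S$ with $\|O'-I\|_*\le\omega$. Orthonormalizing the points of a fine grid gives such a set of size $2^{M^{O(1)}}$.

Choose a basis from this set and two initial segments of it, spanning $L_1\subseteq L_2$. Output
\[
 N=N_0\oplus L_1,\qquad F=\ran Q\ominus L_2,
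\]
provided that $\dim N\le r$ and $F$ is $4\alpha$-flat. The length of the list and the operation count are as stated.

\subsection{One decomposition is nearly optimal}\label{app:correct}
Assume $1\le s\le2$. Proposition~\ref{prop:exchange} gives $\bar y\le2(1+T)$. The sum in~\eqref{eq:sum} is therefore at most $M^2$, and~\eqref{eq:gap} gives $R(V)-\min R\le M^3$.

For symmetric $A,B$ with orthonormal eigensystems $(a_i,p_i)$ and $(b_j,q_j)$,
\begin{equation}
 \|A-B\|_F^2=\sum_{i,j}(a_i-b_j)^2(p_i^\top q_j)^2.\label{eq:twobases}
\end{equation}
In particular, a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

\paragraph{Step 1: the gradient is in the ellipsoid.}
Let $\bar X$ minimize $R$, and put $D_f(X)=f(X)-f(\bar X)-\langle\nabla f(\bar X),X-\bar X\rangle$. First-order optimality gives $D_f(X)\le R(X)-\min R$ for $X\succeq0$. For every symmetric $Z$,
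\[
 0\le D_f(X+Z)\le D_f(X)+\langle\nabla f(X)-\nabla f(\bar X),Z\rangle+\tfrac12\|Z\|_H^2.
\]
Minimizing over $Z$ shows that $\nabla f(X)-\nabla f(\bar X)=H^{1/2}U$ with $\|U\|_F^2\le2D_f(X)$. Apply this to $V$ and to $X_0$. Since $\sqrt{2M^3}+\sqrt2\le M^2$, we obtain $Y_*\in\mathcal E$. Fix a net point with $\|Y-Y_*\|_F\le\xi$.

\paragraph{Step 2: few cells are mixed.}
Label the undetermined cells using the eigenvalues $y_i$ of $Y_*$. A cell is empty if its distance from every occupied $y_i$ is at least $\omega$. Otherwise it is full if its distance from every omitted $y_i$ is at least $\omega$. All others are mixed. The predetermined labels have the same separation properties, because occupied eigenvalues are at least $\phi'(s)\ge\mu$ and omitted ones are at most $2(1+T)$.

Suppose there are $q$ mixed cells. Some $k\ge q/4$ of their indices agree modulo four. For these indices, the intervals $((j-1)\omega,(j+2)\omega)$ are at least $\omega$ apart, and each contains both an occupied and an omitted eigenvalue. Every two of them contribute a separate term of size at least $\omega$ to~\eqref{eq:sum}. Thus $\binom k2\omega\le M^2$, and
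\begin{equation}
 q\le8M/\sqrt\omega=8M^{34}.\label{eq:mixed}
\end{equation}

\paragraph{Step 3: the other cells determine their block.}
Let $(z_a,u_a)$ be the eigenpairs of $Y$. Put $m_a=t(z_a)$ in full cells and $m_a=0$ in empty cells. Let $D_0=\sum_am_au_au_a^\top$, summed over these two kinds of cell. For every such $a$ and every $i$,
\begin{equation}
 |x_i-m_a|\le(2M/\omega)|y_i-z_a|.\label{eq:pure}
\end{equation}
If the cell is empty and $i$ is omitted, the left side vanishes. If the cell is full and $i$ is occupied, the bound follows from the Lipschitz property of $t$. In the other two cases $|y_i-z_a|\ge\omega$. The left side is then one of $t(y_i),t(z_a)$, and the other is at most $M$. So the left side is at most $M+M|y_i-z_a|$, which proves~\eqref{eq:pure}.

In the bases $u_a$ and $v_i$, the nonzero entries of $(I-Q)V-D_0$ are $(x_i-m_a)u_a^\top v_i$. By~\eqref{eq:twobases} and~\eqref{eq:pure}, its Frobenius norm is at most $2M\xi/\omega$. Multiplying on the right by $Q$ gives the same bound for $(I-Q)VQ$. Hence
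\begin{equation}
 \|V-D_0-QVQ\|_F\le4M\xi/\omega\le1/(2M).\label{eq:freeze}
\end{equation}
Also $V\preceq t(Y_*)\preceq t(Y)+(\xi/\mu)I$, and mixed cells lie in $[0,3(1+T)+\omega]$. Therefore
\begin{equation}
 0\preceq QVQ\preceq MI,\qquad \|QYQ\|_2\le M.\label{eq:bounded}
\end{equation}

\paragraph{Step 4: a small invariant subspace.}
Divide $[0,M]$ into $M^{17}$ intervals of length $M^{-16}$. Project $E$ onto the corresponding spectral subspaces of $QVQ$ in $\ran Q$, and let $L$ be the orthogonal sum of the images. Then $E\subseteq L$ and $\dim L\le n$. Put $F_0=\ran Q\ominus L$.

The matrix $QVQ$ maps a unit vector in any summand to within $M^{-16}$ of a multiple of itself. Writing $\Pi_L$ for the projection onto $L$, we get $\|\Pi_{F_0}V\Pi_L\|_F\le\sqrt n\,M^{-16}=M^{-3/2}$. With~\eqref{eq:freeze}, this shows that
\[
 \widetilde V=D_0+\Pi_LV\Pi_L+\Pi_{F_0}V\Pi_{F_0}
\]
is PSD and satisfies $\|\widetilde V-V\|_F\le1/M$.

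Since $s\ge1$, exactly $r$ eigenvalues of $\widetilde V$ exceed $1/2$. Let $V_1$ retain them and discard the rest. It is a nearest point of $\Kr$ to $\widetilde V$, so $\|V_1-V\|_F\le2/M$. It is block diagonal on $\ker Q\oplus L\oplus F_0$. Its first block has range $N_0$, and the other two have norm at most $M$.

The gradient $G$ may be large, so closeness alone does not bound $J(V_1)$. Write $A_-\succeq0$ for the negative part of a symmetric matrix $A$. We have $G\preceq(Y_*)_-$ and $GV=(Y_*)_-V=0$. Negative cells are empty, so $Y_-V_1=0$. Since $\langle Y_-,V\rangle\ge0$,
\[
 \langle G,V_1-V\rangle\le\langle(Y_*)_-,V_1\rangle
 \le\langle(Y_*)_--Y_-,\,V_1-V\rangle\le2\xi/M.
\]
Smoothness now gives
\begin{equation}
 J(V_1)\le J(V)+2\xi/M+2(1+T)/M^2\le J_r^\star+1/M.\label{eq:vone}
\end{equation}

\paragraph{Step 5: moving the subspace into the list.}
For each mixed cell, the projection of $L$ onto $\ran Q_j\ominus Q_jE'$ has dimension at most $\dim C_j$. Map it into $C_j$ by an orthogonal transformation that is the identity on the orthogonal complement of the sum of these two subspaces. Let $O$ be the product of these transformations. Then $O$ commutes with every $Q_j$, fixes $E'$ and $\ker Q$ pointwise, and satisfies
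\[
 OL\subseteq S,\qquad \rank(O-I)\le2nq.
\]
Choose an orthonormal basis of $S$ with initial segments spanning $O(V_1L)\subseteq OL$. Let $O'$ carry it to a basis in the chosen set, and extend $O'$ by the identity on $S^\perp$. Define
\[
 V_2=O'OV_1O^\top O'^\top,\qquad L_1=O'O(V_1L),\qquad L_2=O'OL.
\]
For the resulting pair $(N,F)$ we have $V_2=D+X$, where $D$ has range $N$ and $X$ is supported on $F=O'OF_0$. Moreover $\rank X=r-\dim N$ and $\|X\|_2\le M$.

The space $OF_0$ lies in $\ran Q\ominus E$. Its unit vectors thus satisfy $\|\Gamma^{1/2}O'u\|\le\sqrt\alpha+\sqrt T\omega\le2\sqrt\alpha$. So $F$ is $4\alpha$-flat and $(N,F)$ is on the list.

\paragraph{Step 6: the cost of the rotation.}
Write $\Delta=V_2-V_1=\Delta_1+\Delta_2$, where $\Delta_1=OV_1O^\top-V_1$. Only the block $QV_1Q$ moves, so both terms are supported on $\ran Q$. The first has rank at most $4nq$ and spectral norm at most $M$. By~\eqref{eq:mixed},
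\[
 \|\Delta_1\|_*\le32M^{64}\le\frac1{M\omega},\qquad
 \|\Delta_2\|_*\le2M\|O'-I\|_*\le2M\omega.
\]
The matrix $\sum_jj\omega Q_j$ commutes with $O$, so it is orthogonal to $\Delta_1$. It differs from $QYQ$ by at most $\omega$ in spectral norm. Using~\eqref{eq:bounded} for $\Delta_2$, we obtain
\[
 |\langle Y_*,\Delta\rangle|\le\omega\|\Delta_1\|_*+M\|\Delta_2\|_*+\xi\|\Delta\|_*\le3/M.
\]
Since $O$ fixes $E'$, we have $\Pi_{E'}\Delta_1\Pi_{E'}=0$. With $\Pi=Q-\Pi_{E'}$ this gives $\Delta_1=\Pi\Delta_1+\Pi_{E'}\Delta_1\Pi$. The range of $\Pi$ is $\omega^2$-flat, so~\eqref{eq:flat} yields
\[
 \|\Delta\|_H\le2\omega\|\Delta_1\|_*+\sqrt T\|\Delta_2\|_*\le3/M.
\]
Rotations preserve the spectral term. The Hessian bound, Cauchy--Schwarz and $\|V_1-V\|_H\le1$ give
\[
 J(V_2)-J(V_1)\le-\langle Y_*,\Delta\rangle+\|V_1-V\|_H\|\Delta\|_H+\tfrac12\|\Delta\|_H^2\le7/M.
\]
Together with~\eqref{eq:vone}, this proves Theorem~\ref{thm:list}.\qed

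\subsection{The LogDet model}\label{app:metric}
The objective~\eqref{eq:logistic} has the form~\eqref{eq:model} with $\phi(x)=x-\log(1+x)$ and $f(W)=\langle C-I,W\rangle+h(W)$. Pair differences have norm at most two, so $\|A_i\|_F^2\le32$. The second derivative of softplus is at most $1/4$. We may therefore take
\[
 H[Z,Z]=\frac{\eta}{4m}\sum_i\langle A_i,Z\rangle^2,\qquad T=8\eta.
\]

\paragraph{A bound on the masses.}
The objective is coercive, so it has a minimizer $V$ at each rank. Form $V'$ by lowering every eigenvalue $x_i>1/c$ to $1/c$, and put $z_i=cx_i-1$ for those eigenvalues. The logits at $V'$ are at most $5+4/c$. From $J(V)\le J(V')$, $C\succeq cI$ and $h\ge0$ we get
\[
 \sum_i\big(z_i-\log(1+z_i)\big)\le h(V')\le\eta(6+4/c).
\]
Each summand is nonnegative and at least $z_i/2-1$. Hence $\|V\|_2\le\bar x:=20(1+\eta)/c^2$.

Continue $\phi$ beyond $\bar x$ with constant second derivative $\mu=(1+\bar x)^{-2}$. The new objective satisfies~\eqref{eq:assume}. It dominates the original one and agrees with it at all the original minimizers. The optimal values are unchanged, and~\eqref{eq:plusone} transfers to~\eqref{eq:logistic}.

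\paragraph{Finite precision.}
For rational data, polynomially many bits suffice. A symmetric matrix can be approximated to $b$ bits, in polynomial time, by one with rational eigenvalues and a rational orthonormal eigenbasis. The net points $Y$ may be taken of this form, which makes the $Q_j$ and $N_0$ exact. The definitions of $E,E'$ may use a slightly larger matrix of this form on $\ran Q$, since only their flatness and dimension bounds are used. In Proposition~\ref{prop:round}, each endpoint may be replaced by a nearby matrix of this form with the same trace and the same integral eigenvalues. The remaining approximations perturb subspaces, iterates or function values by $2^{-b}$. All relevant Lipschitz constants have polynomial bit length, so a polynomial $b$ keeps the total effect below $\eps$. Halving $\eps$ at the outset completes the proof of Corollary~\ref{cor:metric}.\qed

\subsection{The three reductions}\label{app:hard}

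\paragraph{No extra column.}
Take a graph on $\{1,\dots,k\}$ with edge set $\mathcal G$ and independence number $\nu$. By \citet{motzkin1965}, the minimum of
\[
 q(w)=\sum_iw_i^4+2\sum_{\{i,j\}\in\mathcal G}w_i^2w_j^2
\]
over unit vectors is $1/\nu$. Also $q(w)\le1$. Work in $\mathbb R^{k+1}$ with an additional coordinate $0$. Choose an inverse-polynomial rational $a>0$ with $\rho:=4a^2\le\min\{1/(8k^2),1/(10\eta)\}$.

All triplets have their anchor at the origin. Each vertex gives the differences $(u,v)=(2ae_0,2ae_i)$. Each edge gives $(a(e_i+e_j),a(e_i-e_j))$ and the reversed pair. With $\ell(z)=\log(1+e^{1+z})$, the losses are $\ell(\rho(W_{00}-W_{ii}))$ and $\ell(\pm\rho W_{ij})$.

Deleting coordinate $0$ from a rank-one factor does not increase $J$. So let $W=xww^\top$ with $\|w\|=1$ and $w_0=0$. The arguments of $\ell$ sum to $-\rho x$, their squares sum to $\rho^2x^2q(w)$, and each has magnitude at most $\rho x$. Since $\sup|\ell'''|<\ell''(0)$, Taylor's theorem gives
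\[
 J(W)-J(0)=\phi(x)-c_1x+c_2x^2(q(w)+e),\qquad |e|\le\rho x.
\]
Here $\phi(x)=x-\log(1+x)$, $c_1=\eta\rho\ell'(0)/m$ and $c_2=\eta\rho^2\ell''(0)/(2m)$. Both constants are at most $1/10$.

Take an inverse-polynomial $\eps\le c_1^2c_2/(64k^2)$. At $x=c_1$ the right side is at most $-0.3c_1^2$. Convexity of $\ell$ bounds it below by $\phi(x)-c_1x$. An $\eps$-optimal $W$ thus has $\phi(x)-c_1x\le-c_1^2/4$, which forces $c_1/4\le x\le1$. Comparing it with a minimizer of $q$ at the same mass gives
\[
 \frac1\nu\le q(w)\le\frac1\nu+2\rho+\frac{16\eps}{c_1^2c_2}\le\frac1\nu+\frac1{2k^2}.
\]
This determines $\nu$, which is NP-hard to compute.

\paragraph{Unbounded curvature.}
Given triples from $\{1,\dots,k\}$, it is NP-hard to decide whether some $z\in\{\pm1\}^k$ is nonconstant on every triple \citep{schaefer1978}. Partition $W\in\mathbb S^{2k}$ into $k\times k$ blocks and set
\[
 h(W)=25(2k+1)\Big(\|W^{12}\|_F^2+\sum_{b=1}^2\sum_{\{i,j,l\}}\big(1+W^{bb}_{ij}+W^{bb}_{jl}+W^{bb}_{il}\big)^2\Big).
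\]
If $z$ exists, then $zz^\top\oplus zz^\top$ shows that $J_2^\star\le2k$. The required output then has $h(W)\le2k+1$.

Conversely, suppose $W\in\mathcal K_3$ and $h(W)\le2k+1$. Then $\|W^{12}\|_2$ and all residuals have magnitude at most $1/5$. By Weyl's inequality, the fourth eigenvalue of $W^{11}\oplus W^{22}$ is at most $1/5$. One of the two blocks is therefore within $1/5$ of some $ww^\top$ in spectral norm. Every triple satisfies $w_iw_j+w_jw_l+w_iw_l\le-1/5$, so the signs of $w$ solve the instance. Testing $h(W)\le2k+1$ thus decides it.

\paragraph{Sparse vectors.}
\citet{petrank1994} gives constants $B,\gamma>0$ with the following property. For triples on $3r$ elements, each element lying in at most $B$ triples, it is NP-hard to distinguish instances with a perfect matching from those whose matchings all have at most $(1-\gamma)r$ triples. Let $A$ be the element--triple incidence matrix. It has at most $Br$ columns, and $\|A\|_2^2\le3B$. We may assume $r\ge T$. Put
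\[
 f(x)=-\mathbf 1^\top x+\tfrac\kappa2\|Ax-\mathbf 1\|^2,\qquad \kappa=T/(3Br).
\]
Then $\tr\nabla^2f\le T$ and $\kappa\|A\|_2^2\le1$. A perfect matching gives an $r$-sparse vector of value $-r/2$.

If $x$ has support $I$, its value is
\[
 -\tfrac12|I|+\tfrac12\|x-\mathbf 1_I\|^2+\tfrac\kappa2\|Ax-\mathbf 1\|^2
 \ \ge\ -\tfrac12|I|+\tfrac\kappa4\|A\mathbf 1_I-\mathbf 1\|^2.
\]
Suppose $e$ elements are not covered exactly once by $I$. The triples of $I$ that avoid them form a matching missing at most $3Be$ elements. In the second kind of instance this forces $\|A\mathbf 1_I-\mathbf 1\|^2\ge e\ge\gamma r/B$. With $c_0=\gamma/(24B^2)$, every $x$ with $|I|\le r+c_0T$ then has value at least $-r/2+3c_0T/2$. The value of the required output distinguishes the two kinds of instance. This completes the proof of Theorem~\ref{thm:hard}.\qed

\end{document}
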